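# A Short Proof of the Threshold for Flexible Distributed Computation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Suppose that each of $n$ computing nodes stores each data message independently with probability $p$, and that $K\le n/2$ functions must be assigned to distinct nodes. Every function reads two messages, and every message is read by a bounded number of functions. Song, Srinivasavaradhan and Fragouli showed that, if $K$ grows fast enough with $n$, then $\sqrt{\log(K)/n}$ is a threshold for the existence of an assignment that needs no data shuffling. We derive both sides of this threshold from one elementary inequality. Below the threshold it applies directly, with no concentration argument. Above the threshold it drives a short induction on the number of nodes. The proof also removes the growth condition: it is enough that $K\to\infty$.

## I. INTRODUCTION

When a computation is spread over wireless nodes, much of its cost can lie in moving data to the nodes that need it. The data placement may be outside our control, for instance when nodes keep whatever they happen to sense or overhear. We may still be free to choose the node that performs each task, and a good choice can make data exchange unnecessary.

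As an example, take a row of cameras in which each image is to be compared with its two neighbours. Every comparison reads two images, and every image enters at most two comparisons. Each computing node has overheard a random subset of the images. We would like to give each comparison its own node, which already holds both images.

Song, Srinivasavaradhan and Fragouli [1] studied this question for $n$ nodes and $K\le n/2$ two-input functions, with each message read by a bounded number of functions. Their main theorem places the threshold for the storage probability at $\sqrt{\log(K)/n}$, provided that $\sqrt n=o(K^{1-\epsilon})$ for some fixed $\epsilon>0$. Above the threshold, their proof splits the functions into groups with disjoint inputs and assigns them one at a time. Below it, their proof applies Azuma's inequality to a martingale built from the size of a maximum matching.

We give a shorter proof that does not need the growth condition. It applies one inequality twice. The first application shows that a node is unlikely to be useless while many functions remain unassigned. The second shows that, below the threshold, some function has no suitable node at all.

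Section II sets up the model and Section III contains the whole proof. Section IV compares it with the proof in [1], and Section V discusses related work.

## II. PROBLEM FORMULATION

We write $[y]=\{1,\ldots,y\}$, and logarithms are natural. The model is that of [1].

There are $n$ nodes and $m$ messages $b_1,\ldots,b_m$. Each node holds each message with *allocation probability* $p$, independently over all node–message pairs. This random placement is denoted by $B(m,n,p)$, and the messages held by a node are its *side information*.

The functions $f_1,\ldots,f_K$ are fixed before the placement is drawn, and each has two distinct messages as inputs. Each message is an input of at most $\Delta$ functions, where $\Delta$ is a constant. This bound is a standing assumption of [1, Section II].

A node *covers* $f_k$ if it holds both inputs of $f_k$. *No data shuffling is needed* if there are distinct nodes $i_1,\ldots,i_K$ such that $i_k$ covers $f_k$ for every $k\in[K]$. We call this event $\mathcal N$.

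## III. FLEXIBLE FUNCTION ASSIGNMENT

**Definition 1.** *We call $p_{th}=p_{th}(m,n,K)$ a threshold for an increasing property of $B(m,n,p)$ if, as $m,n,K\to\infty$, the probability of the property tends to $0$ whenever $p/p_{th}\to0$, and to $1$ whenever $p/p_{th}\to\infty$.*

**Theorem 1.** *Let $2\le K\le n/2$, and let each message be an input of at most $\Delta$ functions. Put $p_{th}=\sqrt{\log(K)/n}$. For every $p=\gamma\,p_{th}\in[0,1]$,*

$$1-K^{1-\gamma^2/(8\Delta)}\;\le\;\Pr\{\mathcal N\}\;\le\;2\Delta\,K^{2\gamma^2-1}.\tag{1}$$

*In particular, for constant $\Delta$, $p_{th}$ is a threshold for the property that no data shuffling is needed.*

This contains [1, Theorem 1], which also assumes $K\le\binom m2$ and $\sqrt n=o(K^{1-\epsilon})$. Both bounds in (1) come from the following inequality.

**Lemma 1.** *Consider any $r$ of the functions. Attach to each an event of probability $x$ that depends only on which nodes hold its two inputs. Then*

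$$\Pr\{\text{none of these events occurs}\}\le\frac1{1+rx/(2\Delta)}.$$

*Proof.* Select one of the $r$ functions, remove it together with all those that share an input with it, and repeat until none is left. Each step removes at most $2\Delta$ functions, so we select $s\ge r/(2\Delta)$ functions. Their inputs are pairwise disjoint, so their events are mutually independent. The probability that none of these $s$ events occurs is $(1-x)^s\le e^{-sx}\le1/(1+sx)$. □

### A. Allocation Probability Above Threshold

Let the nodes take turns. On its turn, a node takes the lowest-indexed unassigned function that it covers, and stays idle if there is none. This *greedy rule* makes at most $nK$ coverage tests. We say that it fails if some function is left unassigned. If it does not fail, then $\mathcal N$ holds.

**Lemma 2.** *Let $a=p^2/(2\Delta)$. When run with $t$ nodes on any fixed set of $r$ functions, the greedy rule fails with probability at most $r(1+a)^{r-t}$.*

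*Proof.* We use induction on $t$, for all sets of functions at once. If $r=0$ the rule cannot fail, and if $t=0<r$ the bound is at least $1$. So let $r,t\ge1$, and let $u$ be the probability that the first node stays idle. Lemma 1, applied to the events "the first node covers $f_k$" with $x=p^2$, gives $u(1+ra)\le1$.

Condition on the side information of the first node. The other $t-1$ nodes are independent of it. They face a fixed set of $r$ functions if it stayed idle, and of $r-1$ functions otherwise. By the induction hypothesis,

$$\begin{aligned}
\Pr\{\text{failure}\}&\le u\,r(1+a)^{r-t+1}+(1-u)(r-1)(1+a)^{r-t}\\
&=\big[r-1+u(1+ra)\big](1+a)^{r-t}\\
&\le r(1+a)^{r-t}.\qquad\square
\end{aligned}$$

The intuition is that of coupon collecting. While $r$ functions remain, we expect at most $1/(ra)$ idle nodes before the next assignment. Summing over $r$ gives about $\log(K)/a$ idle nodes, and we can afford $n-K$ of them.

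### B. Allocation Probability Below Threshold

**Lemma 3.** *If $p<1$, then $\Pr\{\mathcal N\}\le\dfrac{2\Delta}{K(1-p^2)^n}$.*

*Proof.* If $\mathcal N$ holds, then none of the events "no node covers $f_k$" occurs. Apply Lemma 1 to these events, with $r=K$ and $x=(1-p^2)^n$. □

### C. Proof of Theorem 1

We have $np^2=\gamma^2\log K$. Apply Lemma 2 with $r=K$ and $t=n$. Since $n-K\ge n/2$, and $1+a\ge e^{a/2}$ for $0\le a\le1$,

$$1-\Pr\{\mathcal N\}\le K(1+a)^{K-n}\le Ke^{-an/4}=K^{1-\gamma^2/(8\Delta)}.$$

The upper bound in (1) is trivial if $\gamma>1$. If $\gamma\le1$, then $p^2\le\log(K)/n\le1/2$, so $1-p^2\ge e^{-2p^2}$. Hence $(1-p^2)^n\ge K^{-2\gamma^2}$, and Lemma 3 gives the upper bound.

Finally, let $K\to\infty$ with $\Delta$ constant. The left side of (1) tends to $1$ if $\gamma\to\infty$, and the right side tends to $0$ if $\gamma\to0$. □

## IV. COMPARISON WITH THE ORIGINAL PROOF

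Nothing in this section is needed for Theorem 1.

### A. What Is Simplified

1) *Above the threshold.* In [1, Lemma 1] the functions choose nodes in turn. The search for one function then reveals information about any later function that shares an input with it. For this reason [1] splits the functions into groups with disjoint inputs, does the calculation for one group, and states that it extends to several. The extension must also stop different groups from claiming the same node, for example by dividing the nodes among the groups. When the nodes take the turns, every turn uses fresh randomness and no node is used twice, so a single pass handles all the functions. That pass also finds the assignment, without a maximum matching algorithm. The failure probability remains $K^{-\omega(1)}$.

2) *Below the threshold.* The proof of [1, Lemma 2] bounds the expected number of functions missed by a maximum matching, proves a Lipschitz property, forms a vertex exposure martingale, and applies Azuma's inequality. Lemma 3 replaces these four steps.

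3) *The growth condition.* With $n$ exposure steps, Azuma's inequality controls only deviations larger than $\sqrt n$. This is the source of the assumption $\sqrt n=o(K^{1-\epsilon})$. The bounds in (1) involve only $K$, $\gamma$ and $\Delta$, so $K$ may grow arbitrarily slowly with $n$.

The results of [1] on coded transmissions, outage and fixed assignments are separate from this threshold theorem, and we do not treat them.

### B. The Bound on Shared Inputs

Our proof uses the bound $\Delta$ on both sides of the threshold, whereas [1] needs it only above. The theorem itself is false without some such bound. Take $n=2K$ and $m=K+1$, and let $f_k$ have inputs $b_k$ and $b_m$. All other hypotheses of [1, Theorem 1] hold, and $p=1/4$ satisfies $p/p_{th}\to\infty$. However, $\mathcal N$ requires $K$ nodes to hold $b_m$, and the expected number of such nodes is $K/2$. Markov's inequality gives $\Pr\{\mathcal N\}\le1/2$.

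### C. The Number of Uncovered Functions

The counts in [1, Lemma 2] can also be obtained without a martingale. Let $U$ be the number of functions that no node covers, and let $\mu=\mathbb EU=K(1-p^2)^n$. Each of the $K$ indicators in $U$ is independent of all but at most $2\Delta$ of them, itself included. Hence $\operatorname{Var}U\le2\Delta\mu$, and Chebyshev's inequality shows that $U/\mu\to1$ in probability whenever $\mu\to\infty$.

We have $\mu=K^{1-o(1)}$ if $p=o(p_{th})$, and $\mu\ge(1-o(1))K/e$ if $p\le1/\sqrt n$. With probability tending to $1$, the number of uncovered functions is therefore at least $K^{1-o(1)}$ in the first case and at least $K/(2e)$ in the second. This argument does not reproduce the exponential error bounds stated in that lemma.

## V. RELATED WORK

The model and the threshold are due to Song, Srinivasavaradhan and Fragouli [1], whose proof is the only earlier one we know. Passing to functions with disjoint inputs to gain independence is a standard device, and it already appears in their argument above the threshold. Other work on distributed computing designs the data placement, either to create coding opportunities [2] or jointly with the assignment of tasks that each read a few files [3].

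The remaining ingredients are classical. The greedy rule is the basic algorithm for online bipartite matching [4]. Mastin and Jaillet [5] analyse it on random bipartite graphs by revealing one arriving vertex at a time, as we do. Their edges are independent, and they estimate the size of the matching. Here the edges at one node are dependent, and every function must be matched. Our process is also close to the coupon collector of Xu and Tang [6], who is offered several coupons in each round and keeps one. The role of isolated vertices as the obstruction to a matching in a random bipartite graph goes back to Erdős and Rényi [7]. Our contribution is the reduction of both sides of the theorem of [1] to Lemma 1, using the induction in Lemma 2.
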